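# A short convergence proof for a primal–dual prediction–correction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence results of He, Desai and Wang for their primal–dual prediction–correction algorithm. Under their standing assumption that the two matrices defining the method are positive definite, one expansion of a square yields the ergodic $\mathcal O(1/t)$ rate and, when a saddle point exists, global convergence. For a nonnegative proximal parameter we recover their step size condition and their constants exactly. For a negative one we show that their printed rate constant can fail, and we give a valid replacement.

**Keywords** Saddle point problem · Prediction–correction algorithm · Variational inequality · Global convergence · Ergodic rate

## 1 Introduction

This note concerns the saddle point problem

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=\langle y,Ax\rangle+\frac{\nu}{2}\|By-b\|^2, \tag{1.1}$$

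with nonempty closed convex sets $\mathcal X\subseteq\mathbb R^m$ and $\mathcal Y\subseteq\mathbb R^n$, and data $A\in\mathbb R^{n\times m}$, $B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, $\nu>0$.

He and Yuan [6] and Cai et al. [2] added correction steps to the primal–dual method of Chambolle and Pock [3]. He, Desai and Wang [7] connected these variants through a proximal parameter $\rho$, and obtained a contraction property, global convergence and an ergodic $\mathcal O(1/t)$ rate [7, Theorems 4.1–4.3]. Their contraction comes from a descent lemma, a coercivity lemma and the expansion of a square. Their rate needs a four-point identity and a second expansion. For the final convergence argument they refer to [6].

The correction is a relaxed projection onto a separating hyperplane, a device found in the work of He [5], Solodov and Tseng [11], and Solodov and Svaiter [10]. Convergence, though not the ergodic bound, therefore also follows from a theorem of Giselsson [4, Theorem 2], which rests on the theory of maximally monotone operators (see also [8]). Ergodic bounds for averages weighted by the step sizes were proved by Cai et al. [1] for projection and contraction methods, and by Machado [9] for projective splitting. Recently, Xu and He [12] proved convergence of a related adaptive method, again through coercivity and descent estimates.

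In this paper, we expand a single square about an arbitrary feasible point. The definition of the step size splits the result into a gap term and a residual term. Discarding the first gives convergence, and discarding the second gives the rate. The descent lemma, the four-point identity, the second expansion and monotone operator theory are not needed. Coercivity reduces to one application of the arithmetic–geometric mean inequality, used only to make the assumptions and constants explicit.

The ingredients are classical. Working with an arbitrary test point follows [1], identities for relaxed projections like the one below are used in [9], and the closing subsequence argument is the usual one for Fejér monotone sequences [6,12]. The gain lies in the steps that are removed, and no result of these papers is used.

Section 2 fixes the notation, and Sect. 3 recalls the algorithm and its assumptions. Section 4 contains the proof, followed by an example showing that the constant in [7] must be changed when $\rho<0$. Section 5 concludes.

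## 2 Preliminaries

For a square matrix $N$, not necessarily symmetric, $N\succ0$ means that $\langle d,Nd\rangle>0$ for all $d\ne0$. If $N\succ0$ is symmetric, we write $\|d\|_N^2:=\langle d,Nd\rangle$. The norm of a matrix is its spectral norm. Put

$$u:=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u):=\begin{pmatrix}-A^\top y\\Ax+\nu B^\top(By-b)\end{pmatrix},\qquad \Omega:=\mathcal X\times\mathcal Y.$$

Since $\Phi$ is concave in $x$ and convex in $y$, a point $u^*\in\Omega$ is a saddle point of (1.1) if and only if

$$\langle u-u^*,F(u^*)\rangle\ge0,\qquad\forall u\in\Omega. \tag{2.1}$$

The mapping $F$ is monotone, because $\langle u-u',F(u)-F(u')\rangle=\nu\|B(y-y')\|^2\ge0$.

## 3 Algorithm

As in [7], let $\tau,\sigma>0$, $\theta\in[-1,1]$ and $\gamma\in(0,2)$, and let $\rho$ satisfy

$$r:=\frac1\sigma+2\min\{\rho,0\}\|B\|^2>0.$$

Then $R:=\frac1\sigma I+2\rho B^\top B\succeq rI$. Define

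$$M:=\begin{pmatrix}\frac1\tau I&A^\top\\\theta A&R\end{pmatrix},\qquad H:=\begin{pmatrix}\frac1\tau I&0\\0&R\end{pmatrix}\succ0.$$

We keep the standing assumption of [7, Sect. 3] that $M\succ0$. An explicit sufficient condition is given in Corollary 4.1.

---

**Algorithm 1** (He, Desai and Wang [7]). Start from any $u^0\in\mathbb R^{m+n}$. For $k=0,1,2,\dots$:

1. Compute the predictor $\tilde u^k=(\tilde x^k,\tilde y^k)$ from

$$\tilde x^k=\arg\min_{x\in\mathcal X}\Big\{-\Phi(x,y^k)+\frac1{2\tau}\|x-x^k\|^2\Big\}, \tag{3.1a}$$

$$\bar x^k=\tilde x^k+\theta(\tilde x^k-x^k), \tag{3.1b}$$

$$\tilde y^k=\arg\min_{y\in\mathcal Y}\Big\{\Phi(\bar x^k,y)+\frac12\|y-y^k\|_R^2\Big\}. \tag{3.1c}$$

2. With $d^k:=u^k-\tilde u^k$, set

$$u^{k+1}=u^k-\gamma\alpha_kH^{-1}Md^k,\qquad \alpha_k:=\frac{\langle d^k,Md^k\rangle}{\|H^{-1}Md^k\|_H^2}. \tag{3.2}$$

---

The subproblems are those of [7], rescaled. They are strongly convex, so each has a unique solution.

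Since $M\succ0$, the quotient defining $\alpha_k$ is positive and continuous on the unit sphere. It is also invariant under scaling, so

$$\alpha_k\ge\alpha_*:=\min_{d\ne0}\frac{\langle d,Md\rangle}{\|H^{-1}Md\|_H^2}>0. \tag{3.3}$$

If $d^k=0$, we set $\alpha_k:=\alpha_*$, and the iterate does not move. In all cases, $\alpha_k\|H^{-1}Md^k\|_H^2=\langle d^k,Md^k\rangle$.

## 4 Convergence results

Both theorems of this section follow from one inequality.

**Lemma 4.1** *Suppose that $M\succ0$. For every $k\ge0$ and $u\in\Omega$,*

$$\|u^k-u\|_H^2-\|u^{k+1}-u\|_H^2\ \ge\ 2\gamma\alpha_k\langle\tilde u^k-u,F(u)\rangle+\gamma(2-\gamma)\alpha_k\langle d^k,Md^k\rangle. \tag{4.1}$$

*Proof* The two blocks of

$$F(\tilde u^k)-Md^k=\begin{pmatrix}-A^\top y^k+\frac1\tau(\tilde x^k-x^k)\\[1mm] A\bar x^k+\nu B^\top(B\tilde y^k-b)+R(\tilde y^k-y^k)\end{pmatrix}$$

are the gradients of the objectives in (3.1a) and (3.1c) at their minimizers. Optimality, followed by monotonicity of $F$, gives

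$$\langle\tilde u^k-u,Md^k\rangle\ \ge\ \langle\tilde u^k-u,F(\tilde u^k)\rangle\ \ge\ \langle\tilde u^k-u,F(u)\rangle. \tag{4.2}$$

Now expand the square using (3.2), and substitute $u^k-u=(\tilde u^k-u)+d^k$:

$$\begin{aligned}\|u^k-u\|_H^2-\|u^{k+1}-u\|_H^2&=2\gamma\alpha_k\langle u^k-u,Md^k\rangle-\gamma^2\alpha_k\langle d^k,Md^k\rangle\\&=2\gamma\alpha_k\langle\tilde u^k-u,Md^k\rangle+\gamma(2-\gamma)\alpha_k\langle d^k,Md^k\rangle.\end{aligned}$$

Inserting (4.2) proves (4.1). □

Discarding the first term on the right of (4.1) gives convergence.

**Theorem 4.1** *Suppose that $M\succ0$ and that (1.1) has a saddle point. Then every saddle point $u^*$ satisfies*

$$\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-\gamma(2-\gamma)\alpha_*\langle d^k,Md^k\rangle, \tag{4.3}$$

*and $\{u^k\}$ converges to a saddle point.*

*Proof* For $u=u^*$, the first term on the right of (4.1) is nonnegative by (2.1), so (4.3) follows from (3.3). Thus $\{u^k\}$ is bounded and $\sum_k\langle d^k,Md^k\rangle<\infty$, which forces $d^k\to0$.

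Let $u^{k_j}\to u^\infty$. Then $\tilde u^{k_j}\to u^\infty$, so $u^\infty\in\Omega$, and the first inequality in (4.2) shows in the limit that $u^\infty$ satisfies (2.1). By (4.3), the sequence $\|u^k-u^\infty\|_H$ is nonincreasing. It tends to zero along a subsequence, and hence tends to zero. □

Discarding the second term gives the rate, whether or not a saddle point exists.

**Theorem 4.2** *Suppose that $M\succ0$. For $t\ge0$, let $\Upsilon_t:=\sum_{k=0}^t\alpha_k$ and $\bar u_t:=\Upsilon_t^{-1}\sum_{k=0}^t\alpha_k\tilde u^k$. Then $\bar u_t\in\Omega$ and*

$$\langle\bar u_t-u,F(u)\rangle\le\frac{\|u-u^0\|_H^2}{2\gamma\alpha_*(t+1)},\qquad\forall u\in\Omega. \tag{4.4}$$

*Proof* The point $\bar u_t$ is a convex combination of points of $\Omega$. The last term of (4.1) is nonnegative, so summing over $k=0,\dots,t$ gives $2\gamma\Upsilon_t\langle\bar u_t-u,F(u)\rangle\le\|u^0-u\|_H^2$. Finally, $\Upsilon_t\ge(t+1)\alpha_*$. □

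Since $M\succ0$, the amount subtracted in (4.3) is at least $c\|d^k\|_H^2$ for some $c>0$, which is the form stated in [7, Theorem 4.1]. It remains to make the constants explicit.

**Corollary 4.1** *Suppose that $\kappa:=\frac{1+\theta}{2}\|A\|\sqrt{\tau/r}<1$. Then $M\succ0$, so Theorem 4.2 applies, as does Theorem 4.1 when a saddle point exists. In them, $\alpha_*$ may be replaced by*

$$\alpha_{\min}:=\frac{(1-\kappa)\lambda_{\min}(H)}{\|M^\top H^{-1}M\|},$$

*and one may take $c=\gamma(2-\gamma)(1-\kappa)\alpha_{\min}$.*

*Proof* For $d=(p,q)$ we have $\|d\|_H^2\ge\|p\|^2/\tau+r\|q\|^2\ge2\sqrt{r/\tau}\,\|p\|\|q\|$. Hence

$$\langle d,Md\rangle=\|d\|_H^2+(1+\theta)\langle q,Ap\rangle\ge(1-\kappa)\|d\|_H^2.$$

As $\|H^{-1}Md\|_H^2\le\|M^\top H^{-1}M\|\,\|d\|_H^2/\lambda_{\min}(H)$, it follows that $\alpha_*\ge\alpha_{\min}$. The two bounds give the value of $c$. □

*Remark 4.1* If $\rho\ge0$, then $r=1/\sigma$, and $\kappa<1$ is exactly the step size condition of [7],

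$$\tau\sigma(1+\theta)^2\|A^\top A\|<4. \tag{4.5}$$

The parameter $\delta$ of [7] then equals $1/\kappa-1$, so $1-\kappa=\delta/(1+\delta)$, and $\alpha_{\min}$ and $c$ are precisely the constants obtained there. We also cover $\kappa=0$, where $\delta$ is undefined. For the projection variant $\rho=-\nu/2$, the conditions $r>0$ and $\kappa<1$ together read

$$\frac{\tau(1+\theta)^2}{4}\|A\|^2+\nu\|B\|^2<\frac1\sigma.$$

*Remark 4.2* For $\rho<0$, the constant printed in [7] cannot be kept. The proof of [7, Lemma 4.3] discards the term $2\rho\|B(y-\tilde y)\|^2$, which requires $\rho\ge0$. To see that the conclusion itself can fail, take

$$\mathcal X=\mathcal Y=\mathbb R,\quad A=B=\tau=\sigma=\gamma=1,\quad b=\theta=0,\quad \nu=\tfrac34,\quad u^0=(1,4).$$

Then (4.5) holds with $\delta=1$, the only saddle point is $0$, and $M\succ0$ exactly when $\rho>-3/8$.

At $\rho=-3/8$ we find $\tilde u^0=(5,-4)$, $d^0=(-4,8)$ and $Md^0=(4,2)$. Thus $\alpha_0=0$ and the iteration stalls at $u^0$. So (4.5) cannot replace the assumption $M\succ0$.

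Now fix $t=18$ and let $\rho\downarrow-3/8$, so that all the assumptions of [7] hold. By continuity, $u^k\to u^0$ and $\tilde u^k\to(5,-4)$ for each $k\le t$, whence $\bar u_t\to(5,-4)$. For $u=(-1,0)$, the left side of (4.4) tends to $4$, and $\|u-u^0\|_H^2\to8$. The printed constant satisfies

$$\frac{\delta\lambda_{\min}(H)}{(1+\delta)\|M^\top H^{-1}M\|}\ \longrightarrow\ \frac18\left\|\begin{pmatrix}1&1\\1&5/4\end{pmatrix}\right\|^{-1}\ge\frac1{18}.$$

With this constant in place of $\alpha_*$, the right side of (4.4) has limit at most $72/19<4$. The printed bound therefore fails for $\rho$ slightly above $-3/8$, while Theorem 4.2 remains valid.

## 5 Conclusion

When $M$ and $H$ are positive definite, the single inequality (4.1) gives the ergodic $\mathcal O(1/t)$ rate of the algorithm in [7] and, if a saddle point exists, its contraction property and global convergence. For $\rho\ge0$, the results of [7] are recovered with their original constants. For $\rho<0$, the rate holds with the constant $\alpha_*$, and with the explicit constant of Corollary 4.1 whenever $\kappa<1$.
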